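# Finding Safe Groupings when Larger Ones Exist

Claude

*Autonomous unpublished manuscript*

**Abstract** A bipartite graph can be anonymized by dividing its nodes into *safe* groups, in which no two nodes have a common neighbor. Cormode, Srivastava, Yu and Zhang showed that such groupings are NP-hard to find, and suggested trying a smaller group size when the search fails. We study how much this can help. The graph is promised to have a safe grouping with groups of size $k$, and we ask only for groups of size $t$, where $k$ and $t$ are constants.

If all groups must have the same size, no promise suffices: for every $t\ge3$ and every multiple $k$ of $t$, there is no polynomial time algorithm unless NP ⊆ BPP. In particular, it is hard to partition a graph into triangles even when it has a partition into cliques of any fixed size divisible by three.

If groups may have size $t$ or $t+1$, we find the exact threshold for all sufficiently large $t$. The problem is solvable in polynomial time when $k\ge t^2-t+1$, and otherwise is not, unless NP ⊆ BPP. At $k=t^2-t$, a solution always exists but is hard to find.

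**Keywords** Privacy · Safe groupings · Clique factors · Promise problems

## 1 Introduction

Consider a pharmacy that wishes to release a graph linking customers to their purchases. In the scheme of Cormode et al. [6], it publishes the graph structure, divides the customers into groups, and hides which customer is which node within each group. The privacy guarantee requires the grouping to be *safe*: two customers in one group must have no purchase in common. Small groups weaken privacy and large groups weaken query answers, so the scheme favors *strict* groupings, whose groups all have size $t$ or $t+1$.

Theorem 1 of [6] shows that this task is NP-hard for $t=3$. The authors therefore use a greedy heuristic, and one of their remedies for its failure is to lower the group size. Their hardness result does not apply to this remedy. It concerns data that only just admits the desired grouping, whereas the pharmacy might ask for groups of three from data that admits groups of three thousand. It is natural to expect that enough room of this kind makes the problem easy. We show that the answer depends on whether group sizes may differ by one.

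### 1.1 Our Contributions

Our first result is a lower bound. For every $t\ge3$ and every multiple $k$ of $t$, it is hard to find safe groups of size exactly $t$ in a graph that has safe groups of size exactly $k$. Throughout, "hard" means that a polynomial time algorithm would imply NP ⊆ BPP. The classical NP-hardness of clique factors [12] is the case $k=t$. We know of no earlier result that allows an arbitrary ratio $k/t$.

The same reduction gives a lower bound for strict groupings, and our second result is an algorithm that matches it when $t$ is large.

| Promised group size | Strict $t$-grouping always exists | Finding one |
|---|---|---|
| $k<t^2-t$ | no | hard, for $t\ge4$ |
| $k=t^2-t$ | yes | hard, for $t\ge4$ |
| $k>t^2-t$ | yes | polynomial, for large fixed $t$ |

These are worst case results. The exponent of the running time grows with $t$ and the constants are large, so the algorithm serves to locate the threshold and is not intended for practical use.

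**Outline.** Section 2 gives the model and the results we quote. Section 3 explains where simpler arguments stop. We prove the lower bounds in Section 4 and give the algorithm in Section 5. Section 6 discusses related work, and Section 7 lists what remains open.

## 2 Preliminaries

### 2.1 Graph Model

Let $G=(V,W,E)$ be a bipartite graph. The two sides are grouped independently, so we consider only $V$.

**Definition 1** Two nodes of $V$ are *compatible* if they have no common neighbor. A set is *safe* if its nodes are pairwise compatible. A *safe $k$-grouping* is a partition of $V$ into safe sets of size at least $k$. It is *strict* if all sizes are $k$ or $k+1$, and *uniform* if all sizes are $k$.

Any symmetric compatibility relation can be realized, by giving each incompatible pair its own common neighbor in $W$. We therefore describe instances by listing the compatible pairs. A safe uniform $k$-grouping is then a partition of the compatibility graph into $k$-cliques.

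### 2.2 Group Sizes

Call an integer *splittable* if it is a sum of terms equal to $t$ or $t+1$. For $j\ge 0$ and $0\le r<t$, the integer $jt+r$ is splittable exactly when $r\le j$. So every integer from $t^2-t$ onwards is splittable, and $t^2-t-1$ is not.

Subsets of safe sets are safe. Hence a safe $k$-grouping with $k\ge t^2-t$ can be refined into a safe strict $t$-grouping. A set of $t^2-t-1$ mutually compatible nodes shows that no smaller $k$ has this property. Our algorithms are told only that the $k$-grouping exists, and are not given it.

### 2.3 Tools

A *2-to-1 game* is a bipartite multigraph with sides $U$ and $Z$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$, under which every label has at most two preimages. A labeling $\varphi$ of the vertices satisfies $e=(u,z)$ if $\pi_e(\varphi(u))=\varphi(z)$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

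**Fact 1** (2-to-1 Games Theorem, imperfect completeness [4, 7, 10, 11]) *For every $s>0$ there are an alphabet $\Sigma$ and a polynomial time reduction from SAT to 2-to-1 games over $\Sigma$, such that satisfiable formulas give value at least $1-s$ and unsatisfiable formulas give value at most $s$.*

Edge weights, where present in these references, are removed by rounding them and repeating edges.

**Fact 2** (Beck and Fiala [5]) *If each column of a 0/1 matrix $M$ has at most $b$ ones, then the coordinates of any rational vector $x$ can be rounded up or down, in polynomial time, so that each coordinate of $Mx$ changes by at most $b$.*

**Fact 3** (Moser and Tardos [16, Theorem 1.4]) *Consider events that each depend on a bounded number of independent binary variables. Suppose that each has probability at most $1/(8b)$ and shares variables with at most $b$ others, for a constant $b\ge1$. Then an outcome avoiding all the events can be found in deterministic polynomial time.*

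## 3 Applying Existing Techniques

The greedy heuristic of [6] never breaks up a group that has reached size $t$. As a result, it can fail however large $k$ is.

*Example 1* Arrange nodes in $t$ rows and $k$ columns. Two nodes are compatible if they share a row, or share a column other than the last. The rows form a safe $k$-grouping. Given the nodes column by column, the heuristic makes each of the first $k-1$ columns a group. The remaining nodes can join neither these groups nor each other. □

On the side of lower bounds, padding goes part of the way.

*Example 2* Given any instance and $t\ge3$, attach to each node $v$ a set of $t^2-t-2$ new nodes, compatible only with each other and with $v$. The result has a safe $(t^2-t-1)$-grouping. Since $t^2-t-2$ is splittable and $t^2-t-1$ is not, it has a safe strict $t$-grouping exactly when the original instance does. □

Here the promised grouping is in plain view. This cannot work at $k=t^2-t$, where the promised grouping yields a solution and so must itself be hidden. Nor is it enough to know that $k$-cliques are hard to pack, since a solver may use any $t$ nodes of a clique and ignore the rest. Indeed, if a safe $k$-grouping exists, every maximal packing of safe $t$-sets covers all but a $(t-1)/k$ fraction of the nodes.

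## 4 Hardness of Finding Smaller Groups

**Theorem 1** *Fix $k\ge3$ and a set $A$ of allowed group sizes with smallest element $t\ge3$. Suppose that $k-1$ is not a sum of allowed sizes, and, if $t=3$, that $k-2$ is not either. There is a randomized polynomial time reduction from SAT whose output, with probability at least $2/3$,*

*(i) has a safe uniform $k$-grouping, if the formula is satisfiable;*

*(ii) has no partition into safe sets with sizes in $A$, if it is not.*

**Corollary 1** *Unless NP ⊆ BPP, neither of the following tasks can be done in polynomial time, even when all nodes of $W$ have degree two.*

*(a) For fixed $t\ge3$ and a fixed multiple $k$ of $t$: find a safe uniform $t$-grouping in a graph that has a safe uniform $k$-grouping.*

*(b) For fixed $t\ge4$ and $k\le t^2-t$: find a safe strict $t$-grouping, when one exists, in a graph that has a safe $k$-grouping.*

*Proof* For (a), take $A=\{t\}$. For (b), apply the theorem with $A=\{t,t+1\}$ and group size $t^2-t$, noting that a $(t^2-t)$-grouping is also a $k$-grouping. Running the supposed algorithm for its allotted time and checking its output decides SAT with bounded error. □

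**Outline.** Most nodes of our instance lie in disjoint safe $k$-sets, called *anchors*, which represent labels in a game. An anchor cannot give up just one node, so a label that is used once must be used again elsewhere. A cheating solution could try to meet this demand by using all labels at once. To prevent this, we stack $k-1$ games with rapidly growing alphabets. Nodes that carry only the small labels are scarce, and their scarcity limits how many of the large labels can be used.

Section 4.1 gives the construction and Section 4.2 proves (i). Section 4.3 analyzes a single game, and Section 4.4 descends through the stack to prove (ii).

### 4.1 The Construction

**Constants.** Let $\delta=(9k)^{-k}/4$ and $D=31k^4/\delta$. For $j=1,\dots,k-1$ in turn, with $\Sigma_1,\dots,\Sigma_{j-1}$ already chosen, set

$$B_j=\sum_{p=0}^{j-1}\prod_{i=1}^{p}|\Sigma_i|,\qquad R_j=16k^2\Big(7+\frac{8k^2B_j}{\delta}\Big),\qquad L_j=2^{R_j}B_j,\qquad \gamma_j=\frac{\delta}{k^{26}L_j}.$$

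Choose $s_j\in(0,1/D]$ so small that $q_j=k^2(4DL_j)^2s_j$ satisfies

$$q_j^{\gamma_j}\le \tfrac18(6kDL_j)^{-L_j}. \tag{1}$$

Let $\Sigma_j$ be the alphabet that Fact 1 provides for $s_j$. Finally, fix an integer $g\ge12$ with $g\ge L_j\log_2|\Sigma_j|$ for all $j$. All these quantities depend only on $k$.

Apply Fact 1 to the input formula once for each $s_j$. This gives games $1,\dots,k-1$, with edge multisets $E_1,\dots,E_{k-1}$. Put

$$Q=\prod_j|E_j|,\qquad N=g^2(DQk)^g,\qquad n=DQN.$$

These three numbers are polynomial in the size of the formula.

**Locations and buckets.** We sample $n$ independent *locations*. Each has *ports* $1,\dots,k-1$. A location $c$ is sampled as follows.

1. Independently for each game $j$, let $z$ be the $Z$-end of a uniformly random edge. For each port $p$, independently choose a uniformly random edge $e_j(c,p)$ at $z$.
2. Independently for each port $p$, choose a *bucket* $(f_1,\dots,f_{k-1},i)$. Here $f_j$ is a uniformly random edge with the same $U$-end as $e_j(c,p)$, and $i$ is uniform in $\{1,\dots,N\}$.

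Buckets at different ports are regarded as different. At each port, the bucket is uniform over $QN=n/D$ possibilities, and it determines a vertex of $U$ in every game.

A *short cycle* is a cyclic sequence of distinct locations $c_1,\dots,c_r$, with $2\le r\le g$, and ports $p_1,\dots,p_r$, such that $p_i\ne p_{i+1}$ and $c_i,c_{i+1}$ have the same bucket at port $p_i$. Discard every location that lies on a short cycle, or in a bucket holding more than $2D$ locations.

Divide the surviving locations of each bucket into *blocks* of exactly $k$, leaving fewer than $k$ over. Let $J$ be the incidence graph of surviving locations and blocks. Its maximum degree is at most $k$, and each of its cycles contains more than $g$ locations.

**Lemma 1** *The expected number of discarded locations is at most $kn/D$.*

*Proof* By Chebyshev's inequality, the bucket of a given location at a given port holds more than $2D$ locations with probability at most $1/D$. This accounts for at most $(k-1)n/D$ locations in expectation.

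A given sequence of $r$ locations and ports is a short cycle with probability at most $N^{-r}$, since $r$ disjoint pairs of independent indices must agree. So the expected number of locations on short cycles is at most $\sum_{r\le g}r(nk/N)^r\le N\le n/D$. □

**Nodes.** The set $V$ has three kinds of node.

- Each surviving location $c$ has one *source* node. We say that it lies at port $0$ of $c$.
- For each block at port $p$ and each $a\in\Sigma_1\times\dots\times\Sigma_p$, there is an *anchor*. It consists of the $k$ nodes $(c,p,a)$ with $c$ in the block.
- The *pool* has between $30k^4n/D$ and $30k^4n/D+k$ nodes, the number being chosen so that $k$ divides $|V|$. It has at most $\delta n$ nodes.

A location has at most $B_j$ nodes at ports below $j$, counting its source.

**Compatibility.** Pool nodes are compatible with all nodes. Nodes in the same anchor are compatible. A source is compatible with all nodes at its location. Two nodes $(c,p,a)$ and $(c,p',a')$ with $p<p'$ are compatible when

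$$\pi_{e_j(c,p)}(a_j)=\pi_{e_j(c,p')}(a'_j)\quad\text{for all } j\le p. \tag{2}$$

No other pairs are compatible.

A safe set with no pool node therefore either lies inside one anchor, or lies at one location and uses distinct ports. In both cases it has at most $k$ nodes.

### 4.2 Satisfiable Formulas

Fix a labeling of each game that satisfies at least a $1-1/D$ fraction of its edges. Call a location *bad* if it is discarded, is left out of the blocks at some port, or has an unsatisfied edge $e_j(c,p)$. Each cause contributes at most $k^2n/D$ locations in expectation. So with probability at least $9/10$ there are at most $30k^2n/D$ bad locations.

A block at port $p$ determines a vertex in each of the games $1,\dots,p$, and hence a vector $a$ of their labels. Release the nodes of the anchor for this vector, and make every other anchor a group.

At a location that is not bad, the source and the $k-1$ released nodes form a safe group, by (2). Each bad location leaves at most $k$ nodes, and we group each of these with $k-1$ pool nodes. The number of remaining pool nodes is a multiple of $k$, so they can be grouped as well. This proves (i).

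### 4.3 The Constraint Imposed by One Game

From now on the formula is unsatisfiable. Let $h=3$ if $t=3$, and $h=2$ otherwise, so that

$$\frac1{t-1}+\frac1h\le\frac56. \tag{3}$$

**Definition 2** A *local group* is a safe set of at least $t$ nodes at one location. It is *$j$-visible* if at most one of its nodes lies at a port below $j$. For a family $\mathcal S$ of disjoint local groups, an anchor is *thin* if it meets at least one, but fewer than $h$, members of $\mathcal S$. We write $\mathrm{thin}(\mathcal S)$ for the number of thin anchors.

We first show that short lists of labels rarely help. Fix $j$, and suppose that each bucket is given a list of labels from $\Sigma_j$. A location $c$ *passes* if there are distinct ports $p,p'\ge j$, and labels $a,a'$ in the lists of its buckets at these ports, with $\pi_{e_j(c,p)}(a)=\pi_{e_j(c,p')}(a')$.

**Lemma 2** *For fixed lists of size at most $4DL_j$, a newly sampled location passes with probability at most $q_j$.*

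*Proof* Fix $p$ and $p'$, and condition on all coordinates of the two buckets other than $f_j$. These coordinates are independent of the choices in game $j$. Each of the two lists is now determined by an edge of game $j$.

Label the game at random. For $u\in U$, draw an edge at $u$ and take a uniform label from its list for port $p$. For $z\in Z$, draw an edge $e'$ at $z$, draw an edge with the same $U$-end as $e'$, take a uniform label from its list for port $p'$, and apply $\pi_{e'}$. Use an arbitrary label when a list is empty.

The expected fraction of satisfied edges is at least $(4DL_j)^{-2}$ times the probability of passing through $p,p'$. It is also at most $s_j$. Summing over pairs of ports gives the claim. □

There are too many systems of lists for a direct union bound. The next proof shows that a large family with few thin anchors yields lists that have a short description, and that many locations not used in the description pass.

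**Lemma 3** *With probability at least $1-k2^{-n}$, the following holds for all $j$. Every family $\mathcal S$ of disjoint $j$-visible local groups, with at most $L_j$ at each location, satisfies*

$$|\mathcal S|\le7\big(\mathrm{thin}(\mathcal S)+\delta n\big).$$

*Proof* Fix $j$ and write $L=L_j$. Let $H$ be the incidence graph between the groups of $\mathcal S$ and the anchors at ports $p\ge j$ that they meet. Write $v(H)$ and $e(H)$ for its numbers of vertices and edges. Groups have degree at least $t-1\ge2$, so by (3),

$$v(H)\le\tfrac56e(H)+\mathrm{thin}(\mathcal S).$$

If $e(H)\le\frac{11}{10}v(H)+\delta n$, then $e(H)\le14(\mathrm{thin}(\mathcal S)+\delta n)$, and the claim follows from $|\mathcal S|\le e(H)/2$. It remains to show that, with probability at least $1-2^{-n}$, no family has

$$e(H)-\tfrac{11}{10}v(H)>\delta n. \tag{4}$$

*Setting locations aside.* Suppose that (4) holds. Let $H_0$ be a subgraph of $H$ that maximizes the left side of (4). It has minimum degree at least two. It has more than $\delta n$ edges, so its groups occupy at least $\delta n/(kL)$ locations. Among these, greedily choose a set $I$ of $\lceil\gamma_jn\rceil$ locations at pairwise distance more than 24 in $J$. Obtain $H_1$ from $H_0$ by deleting all groups at locations in $I$.

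Map each group to its location and each anchor to its block. Since the groups are disjoint, this map from $H$ to $J$ is injective on every neighborhood. It therefore takes non-backtracking walks to non-backtracking walks. Two consequences follow:

- Every cycle of $H$ contains more than $g$ groups.
- Every non-backtracking walk of positive length between deleted groups has length more than 24.

We claim that every component $K$ of $H_1$ contains a cycle. Suppose that $K$ is a tree, joined to deleted groups by $b$ edges of $H_0$. Removing $K$ from $H_0$ cannot increase the left side of (4), so

$$v(K)-1+b\ge\tfrac{11}{10}v(K),\qquad\text{that is,}\qquad b\ge1+v(K)/10.$$

In particular $b\ge2$. The ends in $K$ of these $b$ edges are at pairwise distance at least 23. Their balls of radius 10 in $K$ are disjoint, and each has more than 10 vertices. Hence $v(K)\ge10b$, a contradiction. It follows that $H_1$ has at most $Ln/g$ components.

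*Forming lists.* By (2), all nodes $(c,p,a)$ of a group with $p\ge j$ give the same label $\pi_{e_j(c,p)}(a_j)$. Call it the *value* of the group. For each group of $H_1$, at location $c$ say, and each port $p\ge j$, put the preimages of its value under $\pi_{e_j(c,p)}$ into the list of the bucket of $c$ at $p$. Every list has size at most $2\cdot L\cdot2D$.

Every location in $I$ passes these lists. Indeed, it has a group adjacent to two anchors in $H_0$. Each of these anchors is adjacent to a group of $H_1$, so its $j$th label is in the list of its bucket.

*Describing the lists.* Give each location outside $I$ a row of $L$ cells, and put each group of $H_1$ in its own cell at its location. In each component, connect the groups by a rooted tree in which adjacent groups share an anchor. Given the value of a parent, the $j$th label of the shared anchor is one of at most two preimages, and this label determines the value of the child.

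So it suffices to record, for each cell, that it is empty, or that it is a root, or else four items:

- the port at which it shares an anchor with its parent;
- the rank of the parent's location among the locations outside $I$ in that bucket, which is at most $2D$;
- the parent's cell;
- one bit selecting the preimage.

We also record the values of the roots. The number of such descriptions is at most

$$(2+4kDL)^{Ln}\,|\Sigma_j|^{Ln/g}\le(6kDL)^{Ln}\,2^n.$$

A description, together with the sampled data of the locations outside $I$, determines the lists.

*The union bound.* Fix $I$ and a description, and condition on the locations outside $I$. Ignore the description if it cannot be decoded or gives a list longer than $4DL$. The locations in $I$ remain independent samples, so by Lemma 2 they all pass with probability at most $q_j^{\gamma_jn}$. By (1), the probability that some family satisfies (4) is at most

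$$2^n\cdot(6kDL)^{Ln}2^n\cdot q_j^{\gamma_jn}\le2^{-n}.\qquad\square$$

### 4.4 Descending through the Games

Assume that the conclusion of Lemma 3 holds and that at least $n/2$ locations survive. By Lemma 1 and Markov's inequality, both hold with probability more than $2/3$. For a family $\mathcal T$ of disjoint local groups, let $\Phi(\mathcal T)=\mathrm{thin}(\mathcal T)+\delta n$.

**Lemma 4** *Let $1\le j\le k-2$, and suppose that $\mathcal T$ has at most $L_{j+1}$ groups at each location. One can delete at most $8\Phi(\mathcal T)$ groups so that at most $L_j$ remain at each location.*

*Proof* Write $\Phi=\Phi(\mathcal T)$ and $B=B_j$. For $\lambda\ge B$, let $Y_\lambda$ be the set of locations with more than $\lambda$ groups, and let $M_\lambda$ be the total number of groups at these locations. Let $\mathcal S$ consist of the $(j+1)$-visible groups among them.

A group that is not $(j+1)$-visible uses two ports below $j+1$, and so uses a port below $j$. There are at most $B$ such groups at a location. Hence every location has at most $\lambda$ groups of $\mathcal T\setminus\mathcal S$.

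An anchor that is thin for $\mathcal S$ but not for $\mathcal T$ meets both $\mathcal S$ and $\mathcal T\setminus\mathcal S$. It belongs to one of at most $k|Y_\lambda|$ blocks, and $\mathcal T\setminus\mathcal S$ meets at most $k\lambda$ anchors of each block. So $\mathrm{thin}(\mathcal S)\le\mathrm{thin}(\mathcal T)+k^2\lambda|Y_\lambda|$. Lemma 3, applied to game $j+1$, now gives

$$M_\lambda\le|\mathcal S|+\lambda|Y_\lambda|\le7\Phi+8k^2\lambda|Y_\lambda|. \tag{5}$$

Since $|Y_B|\le n\le\Phi/\delta$, we obtain $M_B\le(7+8k^2B/\delta)\Phi$.

Now let $\lambda$ range over the values $2^iB$ with $0\le i<R_j$. A location with $w>B$ groups contributes less than $2w$ to $\sum_\lambda\lambda|Y_\lambda|$, and other locations contribute nothing. Thus some $\lambda$ has

$$\lambda|Y_\lambda|\le 2M_B/R_j\le\Phi/(8k^2).$$

For this $\lambda$, inequality (5) gives $M_\lambda\le8\Phi$. Delete all groups at $Y_\lambda$. At most $\lambda\le L_j$ remain at each location. □

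*Proof of Theorem 1(ii)* Suppose that $V$ has a partition into safe sets with sizes in $A$. Let $\mathcal T$ be its local groups.

At most $\delta n$ groups contain a pool node. Together they contain at most $\delta n$ sources and meet at most $k\delta n$ anchors. Every other source lies in its own local group, so

$$|\mathcal T|\ge n/2-\delta n>n/4.$$

In every other anchor, the nodes not used by $\mathcal T$ are partitioned into sets of allowed sizes. By the hypothesis on $k-1$ and $k-2$, such an anchor is not thin. Hence $\Phi(\mathcal T)\le(k+1)\delta n\le9k\delta n$.

Each local group uses a port below $k-1$, so there are at most $B_{k-1}\le L_{k-1}$ at each location. Apply Lemma 4 for $j=k-2,\dots,1$. Deleting a group creates at most $k$ thin anchors, so each application multiplies $\Phi$ by at most $9k$. Thus $\Phi\le(9k)^{k-1}\delta n$ throughout.

At the end there are at most $L_1$ groups at each location. Every local group is 1-visible, so by Lemma 3 at most $7\Phi$ groups remain. Counting the deleted and the remaining groups gives

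$$|\mathcal T|\le8k(9k)^{k-1}\delta n\le n/4,$$

a contradiction. □

## 5 Finding a Strict Grouping

The reduction depends on anchors that cannot spare a single node. We now show that, for large $t$, one spare node is enough to make the problem tractable.

**Theorem 2** *There is a constant $t_0$ such that, for every fixed $t\ge t_0$, a deterministic polynomial time algorithm finds a safe strict $t$-grouping in every graph that has a safe $k$-grouping with $k\ge t^2-t+1$.*

It suffices to take $k=t^2-t+1$. Asymptotic notation in this section refers to $t\to\infty$.

**Outline.** We cover $V$ almost evenly by large safe sets, and collect these into clusters (Section 5.1). A cluster can be cut into groups whenever its size is splittable. We then set aside some nodes (Section 5.2) and use them to adjust the cluster sizes (Section 5.3).

### 5.1 Covers and Clusters

Let $\eta=1/2000$.

**Lemma 5** *In polynomial time one can find a multiset $\mathcal F$ of safe sets with sizes in $[k,2k)$, such that every node lies in between $(1-\eta)\Delta$ and $\Delta$ members, where $\Delta=\Theta(\log k)$.*

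*Proof* Find weights $x_S\ge0$ on the safe sets with sizes in $[k,2k)$, such that $\sum_{S\ni v}x_S=1$ for every node $v$. This linear program has polynomial size. It is feasible, because the promised groups can be cut into such sets. Apply Fact 2 to $k^2x$. This gives a multiset in which every node lies in between $k^2-2k$ and $k^2+2k$ members.

Keep each member independently with probability $\mu/k^2$, where $\mu=\lceil K\ln k\rceil$ and $K$ is a large absolute constant. By the Chernoff bound, the number of kept members containing a given node falls outside $(1\pm\eta/2)\mu$ with probability at most $k^{-5}$. Each such event shares variables with at most $4k^3$ others. Fact 3 finds an outcome that avoids them all. Take $\Delta=(1+\eta/2)\mu$. □

**Definition 3** A *cluster* is a subfamily $C\subseteq\mathcal F$ with a distinguished member, its *hub*, such that every other member meets the hub in at least $k/300$ nodes. The other members are *satellites*. A node covered by $C$ is *private* if all members of $\mathcal F$ containing it belong to $C$, and *shared* otherwise. The *deficit* of $C$ is $k$ minus its number of private nodes.

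A hub has at most $600\Delta$ possible satellites, so all clusters can be listed in polynomial time. We divide $\mathcal F$ into three kinds of part.

1. **Islands.** Choose a maximal collection of clusters of deficit at most 1000, no two of which have a member in common. Call them *islands*. Each node covered by an island is *claimed* by one island that covers it.
2. **Ordinary clusters.** Scan the remaining members. If a member has at most $k/100$ claimed nodes, it becomes the hub of a new *ordinary* cluster. This cluster claims the other nodes of the hub, which form its *core*. After the scan, each remaining member that has at least $k/300$ nodes in some core joins one such cluster as a satellite.
3. **Relays.** Each member still left is a *relay*.

From now on, "cluster" means an island or an ordinary cluster. The *owner* of a claimed node is the cluster that claimed it. Cores are disjoint, have at least $0.99k$ nodes each, and contain no node covered by an island. By the maximality in step 1, ordinary clusters have deficit more than 1000.

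A relay has more than $k/100$ claimed nodes, with fewer than $k/300$ in any one core. We can therefore divide its claimed nodes greedily into two *halves*, each of size at least $k/300$, so that no core meets both halves.

### 5.2 Setting Nodes Aside

**Lemma 6** *The following requests can be met in polynomial time by pairwise disjoint sets, using at most a twentieth of each core:*

*(a) for each satellite, $t$ nodes of its intersection with its hub;*

*(b) for each relay, $18t$ nodes of each half;*

*(c) for each island of deficit $d\ge2$, $d-1$ of its shared nodes;*

*(d) for each ordinary cluster of deficit $d$, $\lceil16(1+d/t)\rceil\le17t$ of its shared nodes.*

*Proof* This is a flow problem, with capacity 1 on each node and capacity $\lfloor|P|/20\rfloor$ on each core $P$. By integrality of flows, it suffices to meet the requests fractionally.

Spread each request of type (a) or (b) evenly over its eligible nodes. If an ordinary cluster has no private node, spread its request evenly over its core. Together these requests put weight $O(\Delta/t)=o(1)$ on each node.

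Every other requesting cluster $C$ has a private node, and so has at least $(1-\eta)\Delta$ members. If its deficit is $d$, each member contains at least $d$ shared nodes. Spread the request evenly over the pairs $(S,v)$ with $S\in C$ and $v\in S$ shared. For an island, each pair carries at most

$$\frac{d-1}{d(1-\eta)\Delta}\le\frac{0.9995}{\Delta}.$$

For an ordinary cluster, each pair carries at most

$$\frac{17/d+16/t}{(1-\eta)\Delta}\le\frac{0.02}{\Delta}.$$

A node occurs in at most $\Delta$ pairs over all clusters. So every node has total weight at most $0.9995+o(1)$. A core node is not covered by an island, and so has weight at most $0.02+o(1)$. All capacities are respected for large $t$. □

### 5.3 Adjusting the Cluster Sizes

We assign each node to a cluster or relay that covers it, leaving some binary choices open. A *switch* between two clusters is a choice that gives one node to one of them or one node to the other, and affects the size of nothing else.

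Nodes of types (a) and (c) go to the cluster for which they were requested. A node that was not set aside goes to its owner if it has one, and otherwise to any cluster or relay that covers it.

Let $v$ be a node of type (d), requested by $C$. As $v$ is shared, we can choose a member $T\notin C$ containing it. If $T$ belongs to a cluster $C'$, then $v$ is a switch between $C$ and $C'$. Otherwise $T$ is a relay, and we hand $v$ to $T$ with the *tag* $C$. Nodes of type (b) are tagged with their owners.

Each relay now forms pairs of its tagged nodes. It will keep exactly one node of each pair and send the other to that node's tag, so each pair is a switch. The pairs are formed in three steps.

1. Pair type (d) nodes with different tags for as long as possible.
2. The type (d) nodes that remain have a single tag $C$, so there are at most $17t$ of them. Pair them with type (b) nodes from a half that misses the core of $C$.
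3. Form fewer than $t$ more pairs, each with one type (b) node from each half, so that the total number of nodes kept by the relay is a multiple of $t$.

Unpaired nodes of type (b) go to their owners. The two tags of a pair can coincide only if they name an island, and we settle such pairs arbitrarily. The other switches form a loopless multigraph on the clusters. An ordinary cluster of deficit $d$ has degree at least $16(1+d/t)$ in it. Settling the switches means directing each edge towards the cluster that receives a node.

We use a known orientation lemma, due to Akbari et al. [1]. The short constructive proof below follows an idea of Frank, Lau and Szabó [9].

**Lemma 7** *Suppose that each vertex $v$ of a loopless multigraph has at most $\deg(v)/4$ forbidden in-degrees. An orientation avoiding all of them can be found in polynomial time.*

*Proof* By local search, find a cut containing at least half the edges at every vertex. Orient the other edges arbitrarily. Using Euler tours, distribute the cut edges among their ends so that each vertex $v$ controls at least $\lfloor\deg(v)/4\rfloor$ of them.

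Start with all cut edges directed the same way across the cut. While some vertex has a forbidden in-degree, it reverses an edge that it controls and has not yet reversed. In-degrees only rise on one side of the cut and only fall on the other. So a vertex acts at most once for each forbidden value, and never runs out of edges. □

*Proof of Theorem 2* We first make all cluster sizes splittable. An island receives its private nodes and its nodes of type (c). It therefore has at least $k-1=t^2-t$ nodes however the switches are settled, and needs no forbidden in-degrees.

Consider an ordinary cluster with deficit $d$ and degree $s$. Let $u$ be its size when it loses every switch. It keeps its private nodes and at least $19/20$ of its core, so

$$u\ge k-d\qquad\text{and}\qquad u\ge0.94k\ge\tfrac78t^2.$$

Its final size lies in $[u,u+s]$, which meets at most $s/t+2$ intervals of the form $[jt,(j+1)t)$. By Section 2.2, the number of integers in such an interval that are not splittable is

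$$\max(0,\,t-1-j)\le\max(0,\,t-u/t)\le\min(t/8,\ 1+d/t).$$

So the number of in-degrees to forbid is at most $s/8+2(1+d/t)\le s/4$. Lemma 7 now gives every cluster a splittable size.

It remains to form the groups. A relay holds a safe set whose size is a multiple of $t$, and we cut it into $t$-sets.

For a cluster, write its size as the sum of a list of terms $t$ and $t+1$. Assign each of its nodes outside the hub to a satellite containing that node. For each satellite in turn, remove terms from the list until their sum first reaches or exceeds the number of nodes assigned to it. The excess is at most $t$, so the satellite can make it up from its nodes of type (a) and form groups of these sizes.

The list never runs out, because after each satellite its sum equals the number of ungrouped nodes in the cluster. The nodes left at the end lie in the hub, and we cut them according to the remaining terms. Every group lies inside a member of $\mathcal F$, and so is safe. □

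The algorithm uses only two properties of safety: it can be tested in polynomial time, and it is inherited by subsets. Theorem 2 therefore holds for any other grouping condition with these properties.

## 6 Related Work

Safe and strict groupings were introduced by Cormode et al. [6], whose hardness proof uses partition into triangles. Kirkpatrick and Hell [12] showed that partition into $t$-cliques is NP-complete for every $t\ge3$. For $t=2$ this is perfect matching, so Corollary 1(a) covers every size for which hardness is possible. The question of how strong a promise must be before a weaker solution becomes easy to find follows the work of Austrin, Guruswami and Håstad on satisfiability [3].

The closest lower bounds concern packing. Lee, Svensson and Thiery [14] showed that $k$-dimensional matching is hard to approximate within a factor linear in $k$, and a recent preprint [18] obtains the factor $k/(4+\varepsilon)$. These results count whole $k$-sets, and place no restriction on solutions made from small subsets of them.

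Several ingredients of our reduction have precedents. Sampling constraints to obtain hard instances of bounded degree appears in the work of Trevisan [17] and of Lee and Manurangsi [13]. Layered label cover instances were introduced by Dinur et al. [8]. Our layers serve a different purpose, with the small alphabets limiting the number of large labels in use. The counting in Lemma 3 is a compression argument in the spirit of Littlestone and Warmuth [15].

On the algorithmic side, Alon and Wormald [2] combined the Local Lemma with Hall's theorem to partition regular graphs into large stars, and Lemmas 5 and 6 follow that pattern. Their parts need only be large. Ours must also avoid every size that is not splittable, which is the purpose of the clusters and switches.

## 7 Concluding Remarks

Unless NP ⊆ BPP, no fixed amount of room makes safe groups of one exact size $t\ge3$ easy to find. Allowing the sizes $t$ and $t+1$ changes this: for large fixed $t$, the least promise that suffices is $k=t^2-t+1$, one more than is needed for a solution to exist.

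Three questions remain. Our reduction is randomized, and we do not know whether P ≠ NP suffices. Theorem 2 is proved only for large $t$, and may hold for all $t$. Finally, Corollary 1(b) does not cover $t=3$, where the case of interest is to find safe groups of size three or four in a graph that has safe groups of size six.
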